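# How Long Can a POMDP Pass for an MDP: Sharp Limits on Testing the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. (2020) detect partial observability by testing the Markov assumption with longer and longer look-back windows. We ask how long a window can be rejected by a test that is valid for all Markov decision processes of that order. For every finite partially observable model, we show that power exceeds size by at most the probability that some window occurs in the sample under two different hidden states. A matching test identifies the exact limit when the hidden state is fixed within an episode. In the Tiger problem with $n$ long episodes, the largest order that can be rejected is $(2.305\ldots+o(1))\log n$. In the worst case over models with few hidden states and $d$ observable symbols, rejecting order $k$ takes $d^{k/2}$ episodes, up to polynomial factors.

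## 1 Introduction

Many reinforcement learning algorithms treat the last $k$ observations as the state of a Markov decision process (MDP). Shi et al. (2020) proposed a forward-backward test of this choice. They apply it for $k=1,\dots,K$ and declare the system a partially observable MDP (POMDP) if every order is rejected. A POMDP typically violates the Markov assumption at all orders, yet in their Tiger experiment the power falls as $k$ grows. This paper determines how far any improvement of the test, or of its learners, could push $K$.

### 1.1 Contributions

First, we prove a lower bound that holds at each individual POMDP. Call a sample *aliased* if two episodes show the same length-$k$ window at the same time under different hidden states. For finite-horizon problems, every test satisfies

$$\text{power}\ \le\ \text{size}+\mathbb P(\text{the sample is aliased}).$$

Repeated windows do not enter this bound unless their hidden states differ.

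Second, we prove a version for time-invariant MDPs, the null class of Shi et al. (2020). This is harder because an episode can return to a window.

Third, we show that the bound is sharp for latent MDPs with positive transition probabilities. The largest rejectable order is asymptotic to $(\log n)/\Lambda$ for an explicit exponent $\Lambda$. The test attaining it is valid in finite samples and needs no knowledge of the model.

Lastly, we determine the worst-case cost over general POMDPs. We exhibit a model with two hidden states that is at constant distance from every order-$k$ MDP, but for which rejection needs about $d^{k/2}$ episodes. No model with few hidden states is substantially harder.

### 1.2 Related work

Shi et al. (2020) control the type-I error under their Condition (C4), a convergence rate for two learners. Zhou et al. (2023) add power guarantees under conditions of the same kind. Neither paper bounds what other tests can achieve.

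Shah and Peters (2020) proved that conditional independence is untestable when the conditioning variable is continuous; see also Sutherland (2026). The idea of hiding information inside the conditioning variable is theirs. The closest quantitative result we know is due to Kim et al. (2022). It limits power at a given alternative when about $n^2$ draws of the conditioning variable are free of ties. For a uniform variable on $M$ values this requires $n\ll M^{1/4}$. Our bound reaches $n\ll M^{1/2}$ in that case, remains informative in models where ties are abundant, and enforces all the overlapping constraints of a Markov chain at once. Canonne et al. (2018) give minimax bounds for discrete conditional independence. Their hard alternatives have separate parameters for each conditioning value, so they do not cover a fixed POMDP.

Our test is a simple relative of the exact conditional tests for Markov order (Whittle, 1955; Pethel and Hahs, 2014). A recent preprint (arXiv:2612.49788) also uses birthday collisions to witness non-Markovianity. The exponent $\Lambda$ comes from the longest common substring problem for two different sources (Arratia and Waterman, 1985). What is new is that no valid test can pass this threshold. The rounding step in our proof resembles the pivotal sampling method of Deville and Tillé (1998).

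### 1.3 Organization of the paper

Section 2 defines the models, and Section 3 gives the lower bounds. Section 4 presents the matching test. Section 5 derives the threshold for model selection, and Section 6 applies it to the Tiger problem. The longer proofs are in Appendix A.

## 2 Model setup

### 2.1 MDPs of order $k$

Let $X_t=(S_t,A_t)$ be the observed state-action pair, with rewards included in the state. It takes values in a set $\mathcal X$ of size $d\ge2$. The *window* at time $t\ge k$ is $Z_t=(X_{t-k+1},\dots,X_t)$. For $t<k$, put $Z_t=(X_1,\dots,X_t)$. We observe $n$ independent episodes under one of two designs.

**(D1) Fixed horizon.** Episodes have length $T$. The null class $\mathcal M_k$ consists of all laws under which $X_{t+1}$ depends on the past only through $(t,Z_t)$.

**(D2) Time-invariant.** Episodes have random finite length. The null class $\mathcal M_k$ consists of all laws under which the next observation, or termination, depends on the past only through $Z_t$, by a time-invariant kernel.

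As in Shi et al. (2020), the behavior policy is unknown. An order-$k$ MDP under their policy condition (C1) belongs to $\mathcal M_k$. Conversely, each member of $\mathcal M_k$ under (D2) is such an MDP of order $k+1$. This shift does not affect our thresholds, and it disappears when there is one action.

A test $\phi$ maps the sample to $[0,1]$. Its size is $\sup_{P\in\mathcal M_k}\mathbb E_{P^n}\phi$.

### 2.2 POMDPs

Under a behavior policy, a POMDP is a Markov chain $(X_t,H_t)$ in which $H_t\in\mathcal H$ is unobserved. We assume $\mathcal H$ is finite and write $m=d|\mathcal H|$. Under (D2), the chain is time-invariant and stops after each step with probability $1/T$, independently of everything else. We write $Q$ for the law of an episode. Tests see only its observed part.

Define $Y_t=(Z_t,H_t)$ for $t\ge k$ and $Y_t=Z_t$ for $t<k$. Then $Y$ is a Markov chain, and it is time-invariant under (D2). We call $H_t$ the *label* of the window $Z_t$. If each window had only one possible label, the observed process would belong to $\mathcal M_k$.

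## 3 Limits on testing the Markov assumption

### 3.1 A rounding lemma

We select one label per window at random, in a way that does not decrease the expected likelihood of any unaliased sample.

**Lemma 1.** *Let $\mu$ be a probability on a countable set. For each $z$ in a finite set, let $\{B_{z,h}\}_{h\in\mathcal H}$ be disjoint events. Call $(\omega_1,\dots,\omega_n)$ aliased if $\omega_i\in B_{z,g}$ and $\omega_j\in B_{z,h}$ for some $i,j,z$ and $g\ne h$. There are random numbers $a(z,h)\ge0$ with the following properties.*

*(i) For each $z$, at most one $a(z,h)$ is nonzero, and*
$$\mu_a(\omega)=\mu(\omega)\prod_{(z,h):\,\omega\in B_{z,h}}a(z,h)$$
*is a probability.*

*(ii) $\mathbb E\prod_i a(z_i,h_i)\le1$ whenever the $z_i$ are distinct.*

*(iii) For every $n$ and every unaliased tuple, $\mathbb E\prod_{j=1}^n\mu_a(\omega_j)\ge\prod_{j=1}^n\mu(\omega_j)$. In particular, $\mathbb E\mu_a=\mu$.*

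**Proof.** Process the indices $z$ one at a time, maintaining a probability $\nu$ that starts at $\mu$. Let $B_z=\bigcup_hB_{z,h}$. If $\nu(B_z)=0$, set $a(z,\cdot)=0$. Otherwise choose $h$ with probability
$$\pi_h=\nu(B_{z,h})/\nu(B_z),$$
and set $a(z,h)=1/\pi_h$ and $a(z,g)=0$ for $g\ne h$. Multiply $\nu$ by $a(z,g)$ on each $B_{z,g}$. This preserves $\nu(B_z)$, which proves (i). Each multiplier has conditional mean at most one given the earlier steps, which proves (ii).

Fix an unaliased tuple with $\prod_j\nu(\omega_j)>0$. If none of its members lies in $B_z$, the step leaves this product unchanged. Otherwise, the $c\ge1$ members in $B_z$ all lie in one $B_{z,h}$. The step then multiplies the product by a factor with conditional mean $\pi_h^{1-c}\ge1$. Hence the product is a submartingale, which proves the inequality in (iii). For $n=1$, both sides sum to one, so equality holds. ∎

### 3.2 Fixed horizon

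Let $\mathrm{Al}$ be the event that $Z_{i,t}=Z_{j,t}$ and $H_{i,t}\ne H_{j,t}$ for some episodes $i,j$ and some $t\ge k$.

**Theorem 1.** *Under (D1), for every POMDP $Q$, all $n,k,T$, and every test $\phi$,*
$$\mathbb E_{Q^n}\phi\le\operatorname{size}(\phi)+Q^n(\mathrm{Al}).$$

**Proof.** Apply Lemma 1 to the law of $(Y_1,\dots,Y_T)$, with indices $(t,z)$ and events $\{Y_t=(z,h)\}$ for $t\ge k$. The probability $\mu_a$ is a product of functions of consecutive pairs $(Y_{t-1},Y_t)$, so it is a Markov chain. Under $\mu_a$, the label is determined by $(t,Z_t)$. Its observed law therefore belongs to $\mathcal M_k$. By (iii),
$$\mathbb E_{Q^n}\{\phi\,\mathbb I(\mathrm{Al}^c)\}\le\mathbb E\,\mathbb E_{\mu_a^n}\phi\le\operatorname{size}(\phi).\qquad∎$$

Write $p_t(z,h)=Q\{Y_t=(z,h)\}$. The probability that both $(z,g)$ and $(z,h)$ occur at time $t$ is at most each of $1$, $np_t(z,g)$, $np_t(z,h)$ and $n^2p_t(z,g)p_t(z,h)$. Thus
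$$Q^n(\mathrm{Al})\le\sum_{t=k}^T\sum_z\sum_{g\ne h}\min\{1,np_t(z,g)\}\min\{1,np_t(z,h)\}.\tag{1}$$

### 3.3 Time-invariant MDPs

Under (D2), let $u(z,h)$ be the expected number of visits of $Y$ to $(z,h)$ in one episode. The analogue of the right side of (1) is
$$\Gamma=\sum_{z\in\mathcal X^k}\sum_{g\ne h}\min\{1,nu(z,g)\}\min\{1,nu(z,h)\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, under (D2), for every POMDP $Q$, every $k$, all $n,T\ge2$, and every test $\phi$,*
$$\mathbb E_{Q^n}\phi\le\operatorname{size}(\phi)+CmT^2(\log n)\big(\sqrt\Gamma+n^{-1}\big).$$

The prefactor does not depend on $k$ or on the number of windows. Episodes can also be laid end to end with a reset symbol between them. The theorem then covers a single trajectory of length at most $n$ that starts at a reset.

## 4 A matching test

Under the null, two episodes that share a window can exchange their futures without changing their joint law.

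> **Algorithm 1: Exchange test**
>
> **Input:** a time $t\ge k$, a length $b$, a score $\chi$ with values in $[0,1]$, and a level $\alpha$.
>
> **Step 1.** Keep the episodes of length at least $t+b$. From episode $j$, extract the past $U_j=(X_1,\dots,X_{t-k})$, the window $Z_t$, and the future $V_j=(X_{t+1},\dots,X_{t+b})$.
>
> **Step 2.** Group the episodes by window. Pair each group uniformly at random, leaving out one episode if the group is odd.
>
> **Step 3.** For each pair $(i,j)$ with window $z$, compute
> $$D=\chi(U_i,z,V_i)+\chi(U_j,z,V_j)-\chi(U_i,z,V_j)-\chi(U_j,z,V_i).$$
>
> **Reject** if $\sum D>\{2\log(1/\alpha)\sum D^2\}^{1/2}$, where the sums run over pairs.

**Lemma 2.** *Algorithm 1 has size at most $\alpha$ under both designs.*

**Proof.** Condition on which episodes are kept, their windows and the pairing. Under the null, all pasts and futures are then independent, with laws determined by their windows. Exchanging the futures within a pair changes the sign of its $D$. Hence the $D$'s are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality to their signs. ∎

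Let $\mathcal Q_\epsilon$ be the class of time-invariant POMDPs on $\mathcal X\times\mathcal H$ whose observed episode law is at total variation distance at least $\epsilon$ from every member of $\mathcal M_k$.

**Theorem 3.** *Consider (D1) with $T\ge3k$. There are absolute constants $C,\epsilon_0>0$ such that the following hold.*

*(i) If $n\ge Cd^{k/2}(T/\epsilon)^3m^2\log(nTm/\alpha)$, some test of size at most $\alpha$ has power at least $0.9$ throughout $\mathcal Q_\epsilon$.*

*(ii) For $|\mathcal H|=2$, some $Q\in\mathcal Q_{\epsilon_0}$ satisfies $\mathbb E_{Q^n}\phi\le\operatorname{size}(\phi)+n^2Td^{-k}$ for every test $\phi$.*

A bounded number of episodes distinguishes the model in (ii) from any one order-$k$ MDP. Ruling out all of them together takes exponentially many, even when $Q$ is known.

## 5 Model selection

We now fix one POMDP and ask how many orders can be rejected. In a *latent MDP*, the hidden state is drawn once per episode. Given $H=h$, the observations form a Markov chain with transition matrix $M_h$. We assume:

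**(L)** There are at least two hidden states, and the matrices $M_h$ are distinct. All their entries, and all initial probabilities of $(X_1,H)$, are positive.

Let $\rho_{gh}(\beta,\beta')$ be the spectral radius of the matrix with entries $M_g(x,x')^\beta M_h(x,x')^{\beta'}$. Define
$$\Lambda=\min_{g\ne h}\ \sup_{(\beta,\beta')\in[0,1]^2\setminus\{(0,0)\}}\frac{-\log\rho_{gh}(\beta,\beta')}{\beta+\beta'}.$$
This number is finite because the entries are positive. It is positive because $\rho_{gh}(1,1)<1$.

For the upper bound, run Algorithm 1 with $b=\lfloor T/3\rfloor$ and $t=b+k$. Let $\chi(U,z,V)=1$ if the empirical frequencies of consecutive pairs in $U$ and $V$ differ by at most $\{(\log n)/b\}^{1/4}$ in every coordinate, and let $\chi=0$ otherwise.

**Theorem 4.** *Fix a latent MDP satisfying (L), and fix $\alpha,\eta\in(0,1)$. Under either design, let $n,k\to\infty$ with $T/\log n\to\infty$ and $T=n^{o(1)}$.*

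*(i) If $k\ge(1+\eta)(\log n)/\Lambda$, every test of size at most $\alpha$ has power at most $\alpha+o(1)$.*

*(ii) If $k\le(1-\eta)(\log n)/\Lambda$, the exchange test above has size at most $\alpha$ and power tending to one.*

Algorithm 2 of Shi et al. (2020) declares a POMDP only after rejecting order $K$. Suppose that $K\ge(1+\eta)(\log n)/\Lambda$ and that a procedure makes this declaration for our model with probability tending to one. By (i), it makes the same declaration with probability tending to one along some sequence in $\mathcal M_K$. This holds for every choice of learners and tuning parameters. Beyond the threshold, power must therefore rest on assumptions, such as (C4), that exclude some MDPs from the null.

## 6 Example: the Tiger problem

While the agent listens, it hears the tiger on the correct side with probability $p$, independently over time. Put $\bar p=1-p$. Then
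$$\rho(\beta,\beta')=p^\beta\bar p^{\beta'}+\bar p^\beta p^{\beta'}\ge2(p\bar p)^{(\beta+\beta')/2},$$
with equality when $\beta=\beta'$. The supremum is attained at $(1,1)$, so $\Lambda=-\tfrac12\log(2p\bar p)$.

The table compares three natural candidates for the largest rejectable order. The last column uses $p=0.7$, the value in Shi et al. (2020).

| Event that ceases to occur in the sample | Critical $k/\log n$ | At $p=0.7$ |
|---|---|---|
| A window is evenly split between the two sides | $-2/\log(4p\bar p)$ | 11.47 |
| Two episodes share a window | $-2/\log(p^2+\bar p^2)$ | 3.67 |
| Two episodes with different tiger positions share a window | $-2/\log(2p\bar p)$ | **2.31** |

Theorem 4 shows that the last is correct. Between the last two thresholds, the sample contains many evenly split windows and many repeated windows, but no valid test has nontrivial power.

Our results leave some cases open. When the hidden state moves, Theorems 1–3 still apply, but we do not claim that aliasing gives the exact threshold for each model. The lower bounds also do not cover a null with a known randomized policy, or a time-invariant null with episodes of fixed length.

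## A Technical proofs

### A.1 Proof of Theorem 2

We construct a random $P\in\mathcal M_k$ such that $\mathbb EP^n$ is close to the observed part of $Q^n$. Step 1 applies Lemma 1 to episodes that do not repeat a rare window. This restriction destroys the Markov property. Steps 2 and 3 show that it can be removed after deleting a small set of states, and Step 4 normalizes the result.

Episodes $\omega$ are paths of $Y$, with length $|\omega|$. Let $q(y,y')$ be the transition probabilities of $Y$, including the survival factor $1-1/T$. Put
$$\kappa=\sqrt\Gamma+n^{-1},\qquad\theta=\kappa/n,\qquad L=\lceil4T\log n\rceil\ge2T.$$
We may assume $\kappa mT\le1/4$, since otherwise the claim is trivial.

We use the following bound on returns. For each $j\ge1$,
$$\sum_{(z,h)}\mathbb P\{\text{the window is }z\text{ after }j\text{ more steps}\mid Y=(z,h)\}\le m(1-1/T)^j.\tag{2}$$
Indeed, the law of the next $j$ observations depends only on $h$ and the last symbol of $z$, for which there are $m$ choices. Given those observations, at most one window $z$ returns to itself. It is their last $k$ symbols if $j\ge k$, and their periodic extension otherwise.

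**Step 1: rounding.** Call a state $(z,h)$ *heavy* if $u(z,h)>\theta$. Since $\Gamma<\kappa^2$, no window has two heavy labels. Let $\mathcal D$ be the set of non-heavy states whose window has a heavy label. Then
$$n\sum_{y\in\mathcal D}u(y)\le\Gamma/\kappa\le\kappa.$$
Call a window in $\mathcal X^k$ *light* if it has no heavy label. Let $\mathcal V$ be the set of states with light windows.

An episode is *good* if it avoids $\mathcal D$ and visits no light window twice. By (2) and the Markov property,
$$nQ(\text{not good})\le\kappa+n\theta mT\le2\kappa mT.\tag{3}$$
Let $\mu=Q(\cdot\mid\text{good})$, so that $\mu\le2Q$. Under $Q$, the length is geometric, with $Q(|\omega|>L)\le n^{-4}$ and $\mathbb E_Qe^{|\omega|/L}\le2$. By memorylessness,
$$\sum_{|\omega|>L}\mu(\omega)e^{|\omega|/L}\le12n^{-4}.\tag{4}$$

For $y\in\mathcal V$, let $B_y$ be the set of good episodes that visit $y$. These events are disjoint for different labels of one window, so Lemma 1 applies. Two independent episodes from $\mu$ are aliased with probability $c\le4\Gamma/n^2$. Property (iii) and a union bound give
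$$\mathrm{TV}(\mu^n,\mathbb E\mu_a^n)\le2\Gamma.\tag{5}$$

Extend $a$ by zero on $\mathcal D$ and by one on all remaining states outside $\mathcal V$. For every episode, good or not, define
$$w(\omega)=\frac{Q(\omega)}{Q(\text{good})}\prod_ta(Y_t).$$
Then $w=\mu_a$ on good episodes. Each window has at most one label with a nonzero multiplier. Consequently, an episode of positive weight is good exactly when it visits no state of $\mathcal V$ twice.

**Step 2: deleting states.** For $y\in\mathcal V$, put $f(y)=\mu_a(B_y)$. Its mean is at most $2\theta$. Let $I(\omega,\omega')\le|\omega|$ count the states of $\mathcal V$ that both episodes visit. Then
$$\sum_{y\in\mathcal V}\operatorname{Var}f(y)=\int I\,d(\mathbb E\mu_a^2)-\int I\,d\mu^2.$$
By Lemma 1(iii), the measure $\mathbb E\mu_a^2-\mu^2\,\mathbb I(\text{unaliased})$ is nonnegative. It has mass $c$, and its first marginal is at most $\mu$. Using $|\omega|\le Le^{|\omega|/L}$ and (4), we obtain
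$$\sum_{y\in\mathcal V}\operatorname{Var}f(y)\le L(c+12n^{-4})\le16L\theta^2.$$
Let $R_1=\{y\in\mathcal V:f(y)>4\theta\}$. On this set, $f(y)\le\{f(y)-\mathbb Ef(y)\}^2/\theta$. Therefore
$$\mathbb E\sum_{y\in R_1}f(y)\le16L\theta.\tag{6}$$

Give a path $\gamma=(y_0,\dots,y_j)$ the length $|\gamma|=j$ and the weight
$$W(\gamma)=\prod_{i=1}^jq(y_{i-1},y_i)a(y_i).$$
Call it a *simple loop at* $y\in\mathcal V$ if $j\ge1$, $y_0=y_j=y$, and no state of $\mathcal V$ occurs twice among $y_1,\dots,y_j$. Define
$$\ell(y)=\sum_{\gamma\text{ a simple loop at }y}W(\gamma)e^{|\gamma|/L}.$$
By Lemma 1(i) and (ii), the product of multipliers on a simple loop has mean at most one. Hence (2) gives
$$\mathbb E\sum_{y\in\mathcal V}\ell(y)\le m\sum_{j\ge1}(1-1/T)^je^{j/L}\le2mT.\tag{7}$$

Let $R_2=\{y\in\mathcal V:\ell(y)>1/(2L)\}$ and $R=R_1\cup R_2$. By (7), $\mathbb E|R_2|\le4LmT$. Since $f\le4\theta$ outside $R_1$, it follows from (6) that
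$$\mathbb E\,\mu_a(\text{visit }R)\le16L\theta+16LmT\theta.\tag{8}$$
Let $w_R$ be the restriction of $w$ to episodes that avoid $R$.

**Step 3: restoring repeated visits.** We use loop erasure. Scan a path from the start. On reaching a state of $\mathcal V$, cut out the closed piece that ends at the last visit to that state, and continue. The remaining skeleton visits each state of $\mathcal V$ at most once. The skeleton and the pieces determine the path, and their weights multiply.

For $y\in\mathcal V\setminus R$, let $G_j(y)$ be the total weight of closed paths at $y$ that avoid $R$ and have length at most $j$. The empty path is included, with weight one. We claim that
$$G_j(y)\le e^{2\ell(y)}\le e^{1/L}\quad\text{for all }j.\tag{9}$$
This is clear for $j=0$. Suppose it holds for $j-1$. Apply loop erasure to the interior of a first-return path at $y$ of length at most $j$. The result is a simple loop $\gamma$ with at most $|\gamma|$ attached pieces, each shorter than $j$. These first-return paths thus have total weight at most $\ell(y)\le1/2$. Every closed path is a sequence of first-return paths, so
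$$G_j(y)\le\{1-\ell(y)\}^{-1}\le e^{2\ell(y)}.$$
This proves (9).

Now apply loop erasure to an episode of positive $w_R$-weight that is not good. Its skeleton $\omega$ is good, and at least one piece is nonempty. Put $s(\omega)=2\sum_{y\in\omega\cap\mathcal V}\ell(y)$, which is at most $|\omega|/L$. By (9),
$$w_R(\text{not good})\le\sum_{\omega\text{ avoids }R}\mu_a(\omega)\{e^{s(\omega)}-1\}.$$
For $|\omega|\le L$, we have $e^{s(\omega)}-1\le2s(\omega)$. Hence
$$w_R(\text{not good})\le4\sum_{y\in\mathcal V\setminus R}f(y)\ell(y)+\sum_{|\omega|>L}\mu_a(\omega)e^{|\omega|/L}.$$
By (4), (7) and $\mathbb E\mu_a=\mu$, the right side has mean at most $32\theta mT+12n^{-4}$. Together with (8), this shows that $\Delta=\|w_R-\mu_a\|_1$ satisfies
$$n\,\mathbb E\Delta=O(\kappa LmT).\tag{10}$$

**Step 4: normalization.** If $\Delta<1$, then $w_R$ has finite positive mass. Let $P$ be its normalization, so that $\mathrm{TV}(P,\mu_a)\le\Delta$.

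Let $\psi(y)$ be the total weight of all continuations from $y$ to termination that avoid $R$. It is finite and positive at every state visited under $P$. Given any history ending at $y$, the probability under $P$ of moving to $y'$ is
$$q(y,y')\,a(y')\,\mathbb I(y'\notin R)\,\psi(y')/\psi(y).$$
Thus $P$ is a time-invariant Markov chain. Each window has one label, so its observed law belongs to $\mathcal M_k$. If $\Delta\ge1$, take any member of $\mathcal M_k$ instead.

By (3), (5) and (10), the observed laws satisfy
$$\mathrm{TV}(Q^n,\mathbb EP^n)\le2\kappa mT+2\Gamma+n\,\mathbb E\Delta=O(\kappa mT^2\log n).$$
The rejection probability under $\mathbb EP^n$ is at most the size, which proves the theorem. ∎

### A.2 Proof of Theorem 3

**Part (i).** First fix $Q\in\mathcal Q_\epsilon$ and a level $\alpha'$. Given $Z_t=z$, let $\delta_t(z)$ be the total variation distance between the joint law of $\big((X_1,\dots,X_{t-k}),X_{t+1}\big)$ and the product of its two marginals.

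Replace the kernels $Q(X_{t+1}\in\cdot\mid X_1,\dots,X_t)$ by $Q(X_{t+1}\in\cdot\mid Z_t)$ one at a time, starting from the last. The final law belongs to $\mathcal M_k$, so $\sum_t\mathbb E_Q\delta_t(Z_t)\ge\epsilon$. Put $\delta=\epsilon/(2T)$. For some $t$, the set $\mathcal G=\{z:\delta_t(z)\ge\delta\}$ then has probability at least $\delta$.

Run Algorithm 1 at this $t$, with $b=1$. For $z\in\mathcal G$, let $\chi(\cdot,z,\cdot)$ indicate the set on which the joint law exceeds the product. For other $z$, put $\chi=0$. Pairs with windows in $\mathcal G$ have $|D|\le2$ and conditional mean at least $2\delta$.

Given $J$ such pairs, Hoeffding's inequality gives $\sum D\ge J\delta$ with probability at least $1-e^{-J\delta^2/8}$. The rejection threshold is at most $\{8J\log(1/\alpha')\}^{1/2}$. So the conditional power is at least $0.99$ once $J\ge J_0$, where $J_0=O\{\delta^{-2}\log(e/\alpha')\}$.

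By the birthday bound, a batch of $O(d^{k/2}/\delta)$ episodes contains two with the same window in $\mathcal G$ with probability at least $1/2$. Hence $O(J_0)$ batches contain $J_0$ disjoint such pairs with probability at least $0.99$. Step 2 of the algorithm forms the largest possible number of pairs. The power is therefore at least $0.98$ when
$$n\ge C'd^{k/2}\delta^{-3}\log(e/\alpha').$$

To remove the knowledge of $Q$, partition the initial laws and transition matrices into cubes of side $1/(100nTm)$. Choose one representative of $\mathcal Q_\epsilon$ from each cube that meets it. There are at most $N_0=(101nTm)^{m^2+m}$ representatives. Each $Q^n$ is within total variation $0.01$ of the sample law of its representative. Run the test for every representative at level $\alpha'=\alpha/N_0$, and reject if any of them rejects. This proves (i).

**Part (ii).** Choose $\xi:\mathcal X\to\{-1,0,1\}$ with sum zero and at most one zero value. Draw a uniform hidden sign once per episode. Given the sign, let the observations be independent with law
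$$P_\pm(x)=d^{-1}\{1\pm\xi(x)/(2\sqrt k)\}.$$
Since $\sum_xP_+(x)P_-(x)\le1/d$, we have $Q^n(\mathrm{Al})\le n^2Td^{-k}$. Theorem 1 gives the bound on power.

It remains to bound the distance from $\mathcal M_k$. Restrict all laws to the first three blocks $B_1,B_2,B_3$ of length $k$. For a law $P$, put $P'=P(B_1,B_2)P(B_3\mid B_2)$. The triangle inequality gives $\mathrm{TV}(P',Q')\le3\,\mathrm{TV}(P,Q)$. Every $P\in\mathcal M_k$ satisfies $P'=P$, so $\mathrm{TV}(Q,P)\ge\mathrm{TV}(Q,Q')/4$.

Let $\pi$ be the posterior probability of the plus sign given $B_2$. Conditionally on $B_2$, the difference $Q-Q'$ equals $\pi(1-\pi)(P_+^k-P_-^k)^{\otimes2}$. Let $A=\{\sum_x\sqrt{P_+(x)P_-(x)}\}^k$. Then $\mathbb E\sqrt{\pi(1-\pi)}=A/2$ and $\mathrm{TV}(P_+^k,P_-^k)\ge1-A$. It follows that
$$\mathrm{TV}(Q,Q')=2\,\mathbb E\{\pi(1-\pi)\}\,\mathrm{TV}(P_+^k,P_-^k)^2\ge A^2(1-A)^2/2.$$
At least two thirds of the values of $\xi$ are nonzero, which gives $\sqrt{3/4}\le A\le e^{-1/12}$. The distance is thus bounded below by an absolute constant. ∎

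### A.3 Proof of Theorem 4

Constants here may depend on the latent MDP. Put $p_h(z)=\prod_{i<k}M_h(z_i,z_{i+1})$. By (L), the probability of $Y_t=(z,h)$ given survival to time $t$ is within constant factors of $p_h(z)$, uniformly in $z$, $k$ and $t\ge k$.

**Part (i).** By the Perron–Frobenius theorem,
$$\sum_zp_g(z)^\beta p_h(z)^{\beta'}=O\{\rho_{gh}(\beta,\beta')^k\}.$$
Also, $\min(1,x)\le x^\beta$ for $\beta\in[0,1]$, and $u(z,h)=O\{Tp_h(z)\}$. Thus both $\Gamma$ and the right side of (1) are at most
$$CT^2\sum_{g\ne h}n^{\beta+\beta'}\rho_{gh}(\beta,\beta')^k,$$
where the exponents may be chosen separately for each pair $(g,h)$. Choose them so that
$$-\log\rho_{gh}(\beta,\beta')>(\beta+\beta')\Lambda/(1+\eta).$$
The bound is then $O(n^{-c})$ for some $c>0$. Since $T=n^{o(1)}$, Theorems 1 and 2 prove (i).

**Part (ii).** We first show that many windows occur under two hidden states, and then that the test detects them.

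*Step 1.* Take a pair $(g,h)$ that attains the minimum in $\Lambda$. Put $r=\Lambda/(1-\eta)$, so that $n\ge e^{rk}$. The continuous function $(\beta+\beta')r+\log\rho_{gh}(\beta,\beta')$ is positive on all of $[0,1]^2$, including the origin, where it equals $\log d$. Its minimum is therefore positive.

Let $\nu$ range over laws on $\mathcal X^2$ with equal marginals. Write $\mathrm{Ent}(\nu)$ for the conditional entropy of the second coordinate given the first, and put $l_h(\nu)=\sum\nu\log M_h$. The variational formula for the spectral radius of a positive matrix states that
$$\log\rho_{gh}(\beta,\beta')=\max_\nu\{\mathrm{Ent}(\nu)+\beta l_g(\nu)+\beta'l_h(\nu)\}.$$
The expression in braces is concave in $\nu$ and affine in $(\beta,\beta')$. By the minimax theorem, some $\nu$ satisfies
$$\mathrm{Ent}(\nu)+\min\{0,r+l_g(\nu)\}+\min\{0,r+l_h(\nu)\}>0.$$
By continuity, we may take $\nu$ positive.

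The asymptotic equipartition property for the stationary chain with pair law $\nu$ supplies $e^{k\mathrm{Ent}(\nu)+o(k)}$ words $z$ with $p_g(z)=e^{kl_g(\nu)+o(k)}$ and $p_h(z)=e^{kl_h(\nu)+o(k)}$. Consequently,
$$\sum_z\min\{1,np_g(z)\}\min\{1,np_h(z)\}\to\infty.\tag{11}$$

Eventually $2b+k\le T$, so each episode is kept with probability at least $1/4$, independently of its contents. Suppose for the moment that the number of episodes is Poisson with mean $n/2$. The counts of kept episodes with each window and hidden state are then independent Poisson variables. By (11), the number of windows seen under both $g$ and $h$ diverges in probability. This number increases with the sample, and the Poisson sample size is at most $n$ with probability tending to one. The same conclusion therefore holds for $n$ episodes.

*Step 2.* In a group containing several hidden states, choose an episode whose state is the least frequent one present. With probability at least $1/2$, it is paired with an episode of another state. Groups are paired independently. Hence the number $J$ of pairs with different hidden states diverges in probability.

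Put $\epsilon_n=\{(\log n)/b\}^{1/4}$, which tends to zero. Consider a block of length $b$ generated by $M_h$. By Hoeffding's inequality for uniformly ergodic chains (Glynn and Ormoneit, 2002), its pair frequencies are within $\epsilon_n/2$ of their stationary values except with probability
$$C\exp(-cb\epsilon_n^2)=C\exp(-c\sqrt{b\log n})=o(1/n).$$
Distinct positive transition matrices have distinct stationary pair laws. So, with probability tending to one, $\chi(U_i,z,V_j)=1$ exactly when episodes $i$ and $j$ have the same hidden state.

On this event, $D=2$ for each of the $J$ mixed pairs and $D=0$ for all others. The test rejects once $J>2\log(1/\alpha)$, so its power tends to one. Its size is at most $\alpha$ by Lemma 2. ∎
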